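\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\err}{\norm{\hat\beta(\bm y)-\bm\beta^*}}

\title{On the well-spread property and oblivious regression:\\
a short proof of the lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear model $\bm y=X\beta^*+\bm\eta$ with $X\in\R^{n\times d}$,
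where the noise entries are independent, symmetric, and only guaranteed to be
small with probability $\alpha$. Chen and d'Orsi showed that the expected error
of every estimator can be arbitrarily large for designs that are
$\Omega(\max\{\log d/\alpha^2,\,d/\alpha\})$-spread. Their proof applies Fano's
method to two discrete constructions.

We give a short, self-contained proof with a single Gaussian construction. It
rests on the fact that the sum and the difference of two i.i.d.\ Gaussian
variables are independent. It covers every $\alpha\in(0,1)$ and every sample
size at which the stated spreadness is attainable.

Fano's method also shows that the error is large with constant probability. We
recover this stronger conclusion as well, with probability tending to one as $d$
grows. The $d/\alpha$ term follows from the same Gaussian argument, and the
$\log d/\alpha^2$ term from a geometric series and the Cauchy--Schwarz
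inequality.
\end{abstract}

\tableofcontents

\section{Introduction}

A subspace is well-spread if deleting a few coordinates cannot remove almost all
of the norm of any of its vectors.

\begin{definition}[Well-spreadness]
A subspace $V\subseteq\R^n$ is \emph{$m$-spread with constant $\delta>0$} if
\[
  \norm{v_S}\geq\delta\norm{v}
  \qquad\text{whenever $v\in V$, $S\subseteq[n]$ and $|S|\geq n-m$.}
\]
We omit $\delta$ when $\delta=\Omega(1)$. The spreadness of a matrix is that of
its column span.
\end{definition}

Such subspaces arise as almost Euclidean sections of $\ell_1^n$
\cite{Kas77,Sza78,GLR10}. Our concern is their role in robust regression.

\paragraph{Oblivious regression.}
Call a distribution on $\R^n$ \emph{$\alpha$-admissible} if a sample $\bm\eta$
has independent, symmetric entries and
$\min_{i}\Pr(|\bm\eta_i|\leq1)=\alpha$. Call a design $X\in\R^{n\times d}$
\emph{normalized} if $X^\top X=n\cdot\Id$.

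\begin{problem}[Oblivious linear regression]
Given a normalized design $X$ and $\bm y=X\beta^*+\bm\eta$, where the noise
$\bm\eta$ is $\alpha$-admissible, estimate $\beta^*\in\R^d$ in Euclidean
norm.\footnote{By normalization, $\norm{\hat\beta-\beta^*}^2$ equals the
prediction error $\frac1n\norm{X(\hat\beta-\beta^*)}^2$.}
\end{problem}

Consistent estimators under oblivious noise were developed in
\cite{TJSO14,BJKK17,SBRJ19,dNS21,dLN21}. In particular, d'Orsi, Novikov and
Steurer \cite[Theorem~1.2]{dNS21} showed that the Huber-loss estimator has
squared error $O(d/(\alpha^2n))$ with probability $1-2^{-d}$, provided the design
is $Cd/\alpha^2$-spread with suitable absolute constants. They also showed that
recovery fails if the column span contains an $o(1/\alpha)$-sparse vector. The
main theorem of Chen and d'Orsi \cite{Cd22} extends this obstruction to designs
that are much better spread.

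The proof in \cite{Cd22} is the only one we know of. It uses Fano's inequality,
a closed form and two estimates for the Kullback--Leibler divergence between
shifted discrete distributions, an integer packing of size $d^d$, and
concentration of the singular values of sub-Gaussian matrices. This suggests a
question.
\begin{quote}
\emph{Is there a direct reason why well-spread designs can defeat every
estimator?}
\end{quote}
We give such a reason, and with it a proof that needs none of these tools.

\subsection{Results}

In all statements, $\bm\beta^*$ is drawn from a prior on $\R^d$, independently
of $\bm\eta$, and $\bm y=X\bm\beta^*+\bm\eta$.

\paragraph{Information-theoretic lower bounds in expectation.}
Our first contribution is a short proof of the following theorem.

\begin{theorem}[{\cite[Theorem~1.3]{Cd22}}]\label{thm:main}
Let $\alpha\in(0,1)$ and $M=\max\{\log d/\alpha^2,\,d/\alpha\}$, and suppose that
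$n-d\geq cM$ for a constant $c>0$. For every $\gamma>0$ there are
\begin{enumerate}
  \item a normalized $\Omega(M)$-spread design $X\in\R^{n\times d}$,
  \item a prior on $\R^d$, and
  \item an $\alpha$-admissible noise distribution,
\end{enumerate}
under which every estimator $\hat\beta$ satisfies $\E\err^2\geq\gamma$.
\end{theorem}

The condition on $n$ is implicit in \cite{Cd22} and loses nothing. Indeed, a
$d$-dimensional subspace contains a nonzero vector with $d-1$ zero coordinates,
so it can be $m$-spread for an integer $m$ only if $m\leq n-d$. We prove a more
precise statement, Theorem~\ref{thm:precise}, which also contains the
random-design version \cite[Theorem~4.1]{Cd22}.

\paragraph{Lower bounds with high probability.}
Our proof shows that the \emph{expected} error can be made arbitrarily large for
every normalized design, since a rare event is enough to make an expectation
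large. Spreadness matters for the \emph{probability} of a large error. Although
Theorem~\ref{thm:main} says nothing about this probability, the proof in
\cite{Cd22} bounds it below by a constant. To lose nothing in the
simplification, we also prove the following.

\begin{theorem}\label{thm:whp}
Let $\alpha\in(0,1/4]$, $d\geq2$, $n\geq2d$ and $r>0$. In each of the cases
\begin{enumerate}
  \item $m=\min\{n,\,d/\alpha\}$ and $\varepsilon=0.9^d$,
  \item $m=\min\{n/d,\,\log d/\alpha^2\}$ and $\varepsilon=\exp(-d^{1/3}/4)$,
\end{enumerate}
there are a normalized $\Omega(m)$-spread design $X\in\R^{n\times d}$, a prior,
and an $\alpha$-admissible noise distribution under which every estimator
satisfies
\[
  \Pr\bigl(\err\leq r\bigr)\leq\varepsilon\,.
\]
\end{theorem}

The two constructions of \cite{Cd22} are carried out for small $\alpha$, and
they require $n\gtrsim d/\alpha$ and $n\gtrsim d\log d/\alpha^2$ respectively.
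In those ranges Theorem~\ref{thm:whp} gives the same spreadness,
$\Omega(d/\alpha)$ and $\Omega(\log d/\alpha^2)$. We do not close the gap between
these values and the sufficient spreadness $O(d/\alpha^2)$ of \cite{dNS21}. Nor
do we treat the separate results of \cite{Cd22} on certifying spreadness.

\subsection{Organization}

Section~\ref{sec:techniques} explains the ideas and where they come from, and
Section~\ref{sec:background} fixes notation. Section~\ref{sec:it} contains the
whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:whp} proves
Theorem~\ref{thm:whp}.

\section{Techniques}\label{sec:techniques}

\subsection{Statistical lower bounds for regression}

\paragraph{A direction missed by the clean rows.}
Let each noise entry be zero with probability about $\alpha$, in which case we
call its row \emph{clean}, and a wide Gaussian otherwise. Suppose that a unit
vector $v$ is orthogonal to all clean rows. Then $Xv$ is supported on the
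corrupted entries, so both the signal and the noise can move along $Xv$. If they
do so by amounts $\bm s$ and $\bm t$, the observations reveal only
$\bm s+\bm t$. We choose a Gaussian prior that makes $\bm s$ and $\bm t$ i.i.d.
The observations are then independent of $\bm s-\bm t$, and no estimator can
locate $\bm s$.

\paragraph{Putting things together.}
Such a $v$ exists whenever fewer than $d$ nonzero rows are clean. For any design
this has positive probability, which gives Theorem~\ref{thm:main}. For a design
with at most $d/(2\alpha)$ nonzero rows it has high probability, which gives the
first case of Theorem~\ref{thm:whp}. The design needs no arithmetic structure, so
we may take a uniformly random subspace, whose spreadness follows by comparing
volumes.

For the second case of Theorem~\ref{thm:whp} we observe each of $d$ independent
bits $k$ times, under discrete noise. Every test errs on a given bit with
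probability at least $(1-\alpha^2)^k/4$. Some bit is therefore likely to be wrong
unless $k\gtrsim\log d/\alpha^2$.

\subsection{Relation to earlier arguments}

The closest precursor of our Gaussian argument is \cite[Lemma~A.5]{dNS21}, which
uses essentially the same noise to hide one fixed sparse direction. We choose the
direction \emph{after} the clean rows are drawn, and this is what raises
$1/\alpha$ to $d/\alpha$. The scale $d/\alpha$ also appears as a sample size in
noiseless oblivious regression with Gaussian design \cite{DGK25}.

It is known that random contamination can make the expected risk infinite; see
\cite[Proposition~2]{BD20} and \cite{MVS24}. Gaussian priors are a standard route
to lower bounds in regression, including for singular designs \cite{Mou22}. The
spreadness of random subspaces is a form of Kashin's theorem \cite{Kas77}. Our
proof of it is the usual net version of the volumetric method of Szarek
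\cite{Sza78}.

In Section~\ref{sec:whp} we keep three devices of Chen and d'Orsi: padding with
zero rows, stacking copies of an orthogonal matrix, and rescaling integer-valued
noise with geometric tails. We replace their use of Fano's method by Assouad's
hypercube prior and Le Cam's inequality (see \cite[Chapter~2]{Tsy09}), and their
noise by the standard discrete Laplace distribution. The required computation
then takes one line. We do not use any result of these works as a black box.

\section{Background}\label{sec:background}

\subsection{Basic notation}

Random variables are bold, $\norm{\cdot}$ is the Euclidean norm, and logarithms
are natural. For $S\subseteq[n]=\{1,\dots,n\}$, we write $v_S$ and $X_S$ for the
entries of $v$ and the rows of $X$ indexed by $S$. An estimator is a measurable
map $\hat\beta:\R^n\to\R^d$. It may depend on the design, the prior and the noise
distribution. A \emph{uniformly random design} is $\sqrt n\,\bm U$, where $\bm U$
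consists of the first $d$ columns of a Haar-distributed orthogonal $n\times n$
matrix. It is always normalized.

\subsection{Gaussian vectors and nets}

We use two textbook facts. First, the projections of an $N(0,\sigma^2\Id)$ vector
onto orthogonal subspaces are independent. Second, for $\delta\in(0,1)$ the unit
sphere of $\R^d$ has a $\delta$-net of size at most $(3/\delta)^d$. To see this,
take a maximal $\delta$-separated subset. The open balls of radius $\delta/2$
around its points are disjoint and lie in the ball of radius $3/2$.

\section{Information-theoretic bounds for oblivious regression}\label{sec:it}

The precise form of Theorem~\ref{thm:main} is as follows.

\begin{theorem}\label{thm:precise}
Let $n>d\geq1$, $\alpha\in(0,1)$ and $\gamma>0$.
\begin{enumerate}
  \item With probability at least $1-2^{-n}$, a uniformly random design is
  $\frac{n-d}{2}$-spread with constant $34^{-2n/(n-d)}$.
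  \item There are a prior and an $\alpha$-admissible noise distribution such that
  $\E\err^2\geq\gamma$ for every normalized design and every estimator.
\end{enumerate}
\end{theorem}

This implies Theorem~\ref{thm:main}. Indeed, $n-d\geq cM\geq cd$ gives
$\frac{n-d}2=\Omega(M)$ and $\frac n{n-d}\leq1+\frac1c$. Since item~2 holds for
each fixed design, it also holds for an independent, uniformly random design
conditioned on being spread. This is the statement of \cite[Theorem~4.1]{Cd22}.

The proof consists of two lemmas. For a design $X$, keep each row independently
with probability $\alpha$, and let $\rho(X)$ be the probability that the kept rows
do \emph{not} span $\R^d$. The first lemma bounds the error in terms of
$\rho(X)$.

\begin{lemma}\label{lem:clean}
Let $\alpha\in(0,1)$, $\tau\geq1/\alpha$ and $\bm\beta^*\sim N(0,\tau^2\Id)$.
There is an $\alpha$-admissible noise distribution such that, for every
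normalized design $X$, every estimator and every $r>0$,
\[
  \E\err^2\geq\rho(X)\cdot\frac{\tau^2}2
  \qquad\text{and}\qquad
  \Pr\bigl(\err\leq r\bigr)\leq1-\rho(X)+\frac{2r}\tau\,.
\]
\end{lemma}

The second lemma supplies the design.

\begin{lemma}\label{lem:spread}
Let $n>d\geq1$ and $\delta=34^{-2n/(n-d)}$. With probability at least $1-2^{-n}$,
a uniformly random design is $\frac{n-d}2$-spread with constant $\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:precise}]
Item~1 is Lemma~\ref{lem:spread}. For item~2, no row is kept with probability
$(1-\alpha)^n$, so $\rho(X)\geq(1-\alpha)^n$ for every $X$. Apply
Lemma~\ref{lem:clean} with $\tau^2=\max\{\alpha^{-2},\,2\gamma(1-\alpha)^{-n}\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clean}}

\paragraph{Noise distribution.}
Let $\bm g\sim N(0,n\tau^2\Id_n)$. Then
$\theta:=\Pr(|\bm g_1|\leq1)\leq2/(\tau\sqrt{2\pi n})<\alpha$, so some
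$a\in(0,\alpha)$ satisfies $a+(1-a)\theta=\alpha$. Let $\bm T\subseteq[n]$ contain
each index independently with probability $a$, with $\bm T,\bm g,\bm\beta^*$
independent. Define
\[
  \bm\eta=\Pi_{\bm T}\,\bm g\,,
\]
where $\Pi_T$ sets the coordinates in $T$ to zero. This noise is
$\alpha$-admissible. Since $a<\alpha$, the matrix $X_{\bm T}$ has a nonzero kernel
with probability at least $\rho(X)$.

\paragraph{Hard-to-estimate direction.}
Condition on $\bm T=T$, where $X_T$ has a nonzero kernel, and fix a unit vector
$v$ in that kernel. Thus $\Pi_TXv=Xv$ and $\norm{Xv}^2=n$. Write
\[
  \bm\beta^*=\bm\beta'+\bm s\,v\,,\qquad \bm g=\bm g'+\bm t\,Xv\,,
  \qquad\text{with }\bm\beta'\perp v\text{ and }\bm g'\perp Xv\,.
\]
Then $\bm\beta',\bm g',\bm s,\bm t$ are independent, both $\bm s$ and $\bm t$ have
law $N(0,\tau^2)$, and
\begin{equation}\label{eq:key}
  \bm y=X\bm\beta'+\Pi_T\,\bm g'+(\bm s+\bm t)\,Xv\,.
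\end{equation}

\paragraph{Putting things together.}
The variable $\bm z=(\bm s-\bm t)/2\sim N(0,\tau^2/2)$ is independent of the
triple $(\bm\beta',\bm g',\bm s+\bm t)$. By \eqref{eq:key}, that triple determines
$\bm w=(\bm s+\bm t)/2-\iprod{\hat\beta(\bm y),v}$. Moreover,
\[
  \err\geq|\iprod{\bm\beta^*-\hat\beta(\bm y),v}|=|\bm z+\bm w|\,.
\]
For every fixed $w$ we have $\E(\bm z+w)^2\geq\tau^2/2$. We also have
$\Pr(|\bm z+w|\leq r)\leq2r/\tau$, because the density of $\bm z$ is at most
$1/\tau$. Averaging over $\bm w$, and then over $\bm T$, gives both
bounds.\qed

\subsection{Proof of Lemma~\ref{lem:spread}}

\paragraph{A single vector.}
Fix $S\subseteq[n]$, and let $B$ be the unit ball of $\R^n$. Dividing the
coordinates in $S$ by $2\delta$ maps $\{x\in B:\norm{x_S}\leq2\delta\}$ into
$\sqrt2B$. This set therefore has volume at most
$2^{n/2}(2\delta)^{|S|}\operatorname{vol}(B)$. For a unit vector $u\in\R^d$, the
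vector $\bm Uu$ has the law of $\bm x/\norm{\bm x}$ with $\bm x$ uniform in $B$.
Since $\norm{\bm x}\leq1$,
\[
  \Pr\bigl(\norm{(\bm Uu)_S}\leq2\delta\bigr)
  \leq\Pr\bigl(\norm{\bm x_S}\leq2\delta\bigr)
  \leq2^{n/2}(2\delta)^{|S|}\,.
\]

\paragraph{Putting things together.}
Take a union bound over all $S$ with $|S|\geq(n+d)/2$ and all $u$ in a
$\delta$-net of the unit sphere of $\R^d$. The probability that
$\norm{(\bm Uu)_S}\leq2\delta$ for some such pair is at most
\[
  2^n\cdot(3/\delta)^d\cdot2^{n/2}(2\delta)^{(n+d)/2}
  \leq(12\sqrt2)^n\,\delta^{(n-d)/2}\leq17^n\cdot34^{-n}=2^{-n}\,.
\]
Outside this event, since $\bm U$ is an isometry, every unit vector $u$ and every
such $S$ satisfy $\norm{(\bm Uu)_S}\geq2\delta-\delta=\delta\norm{\bm Uu}$.\qed

\section{Lower bounds with high probability}\label{sec:whp}

We derive Theorem~\ref{thm:whp} from two lemmas. The first applies to any design
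with few nonzero rows, including the one used for the $d/\alpha$ bound in
\cite{Cd22}.

\begin{lemma}\label{lem:few}
Let $\alpha\in(0,1)$ and $r>0$, and let $X$ be a normalized design with at most
$d/(2\alpha)$ nonzero rows. There are a prior and an $\alpha$-admissible noise
distribution under which every estimator satisfies $\Pr(\err\leq r)\leq0.9^d$.
\end{lemma}

The second concerns a design with repeated rows.

\begin{lemma}\label{lem:repeat}
Let $\alpha\in(0,1)$ and $r>0$, and let $k$ be an integer with $1\leq k\leq n/d$.
There are a normalized $\frac k2$-spread design, a prior, and an
$\alpha$-admissible noise distribution under which every estimator satisfies
\[
  \Pr\bigl(\err\leq r\bigr)\leq\exp\bigl(-d(1-\alpha^2)^k/4\bigr)\,.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:whp}]
In case~1, let $\ell=\min\{n,\lfloor d/(2\alpha)\rfloor\}\geq2d$.
Lemma~\ref{lem:spread} gives an $\ell\times d$ matrix with orthonormal columns
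that is $\frac\ell4$-spread with constant $34^{-4}$. Multiply it by $\sqrt n$ and
append $n-\ell$ zero rows. The result is normalized and has the same spreadness,
and Lemma~\ref{lem:few} applies to it.

In case~2, apply Lemma~\ref{lem:repeat} with
$k=\lfloor\min\{n/d,\,\log d/(2\alpha^2)\}\rfloor\geq1$. Since
$1-\alpha^2\geq e^{-4\alpha^2/3}$ for $\alpha\leq1/4$, we have
$d(1-\alpha^2)^k\geq d^{1/3}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:few}}

Let $\bm K$ count the nonzero rows that are kept in the definition of $\rho(X)$.
By Markov's inequality,
\[
  1-\rho(X)\leq\Pr(\bm K\geq d)\leq2^{-d}\,\E\,2^{\bm K}
  \leq2^{-d}(1+\alpha)^{d/(2\alpha)}\leq(\sqrt e/2)^d<0.9^d\,.
\]
Now apply Lemma~\ref{lem:clean} with $\tau$ sufficiently large.\qed

\subsection{Proof of Lemma~\ref{lem:repeat}}

\paragraph{Design matrix.}
Let $X$ consist of $k$ stacked copies of $\sqrt{n/k}\cdot\Id_d$, followed by zero
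rows. It is normalized. Deleting at most $k/2$ rows leaves at least $k/2$ copies
intact, so $X$ is $\frac k2$-spread with constant $1/\sqrt2$.

\paragraph{Parameter vectors and noise.}
Fix $\sigma>\max\{1,\,2r\sqrt{n/k}\}$, and let
$\bm\beta^*=\sigma\sqrt{k/n}\cdot\bm b$ with $\bm b$ uniform in $\{0,1\}^d$.
Distinct values of $\bm\beta^*$ are more than $2r$ apart, so an estimate within
distance $r$ of $\bm\beta^*$ identifies $\bm b$. Let the entries of
$\bm\eta/\sigma$ be independent integers with mass function
\[
  p(j)=\alpha\,q^{|j|}\,,\qquad q=\frac{1-\alpha}{1+\alpha}\,.
\]
The total mass is $\alpha(1+q)/(1-q)=1$, and $\bm\eta$ is $\alpha$-admissible
because $\sigma>1$. Summing a geometric series gives
\begin{equation}\label{eq:affinity}
  \sum_{j\in\Z}\sqrt{p(j)\,p(j-1)}=\frac{2\alpha\sqrt q}{1-q}=\sqrt{1-\alpha^2}\,.
\end{equation}

\paragraph{Putting things together.}
The observations from the zero rows are independent of everything else, so we may
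fix them. The other entries of $\bm y/\sigma$ form $d$ independent blocks in
$\Z^k$, one for each bit. Given $\bm b$, block $i$ has law $P_{\bm b_i}$, where
$P_0=p^{\otimes k}$ and $P_1=p(\cdot-1)^{\otimes k}$. Put
$\omega=\sum_z\min\{P_0(z),P_1(z)\}$, so that
$\sum_z\max\{P_0(z),P_1(z)\}=2-\omega$. By \eqref{eq:affinity} and
Cauchy--Schwarz,
\[
  (1-\alpha^2)^k=\Bigl(\sum_z\sqrt{P_0(z)P_1(z)}\Bigr)^2
  \leq\omega(2-\omega)\leq2\omega\,.
\]
Any guess for $\bm b$ is therefore correct with probability at most
\[
  \sum_{z_1,\dots,z_d\in\Z^k}\ \max_{b\in\{0,1\}^d}\ \prod_{i=1}^d\frac{P_{b_i}(z_i)}2
  =\Bigl(1-\frac\omega2\Bigr)^d
  \leq\exp\bigl(-d(1-\alpha^2)^k/4\bigr)\,.
\]
This proves the lemma.\qed

\phantomsection
\end{document}
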